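# Succinct Trade-off Curves from Few Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic algorithms that access a problem with $d$ objectives only through a *Gap* routine and return an $\epsilon'$-Pareto set, $\epsilon'>\epsilon$, whose size is close to the size $k$ of the smallest $\epsilon$-Pareto set. Let the objective values have $m$ bits, and regard $d,\epsilon,\epsilon'$ as constants. For three objectives and any fixed $\eta>0$, we find at most $(1+\eta)k$ points in polynomial time with $O(k\log m)$ calls. The previous guarantee with this many calls was $4k$, and it required $1+\epsilon'>(1+\epsilon)^2$. For $d$ objectives and any fixed $\gamma>0$, we find $O(k\log 2k)$ points in polynomial time with $O(k^{\lfloor d/2\rfloor+\gamma}\log m)$ calls, where earlier algorithms made $O(m^d)$. The exponent $\lfloor d/2\rfloor$ cannot be lowered. Finally, we consider algorithms with $\mathrm{poly}(k)\log m$ calls and unrestricted running time. Their best competitive ratio is $(1/2+o(1))d$, as $d$ grows, if $1+\epsilon'<(1+\epsilon)^2$, and it is $1$ if $1+\epsilon'>(1+\epsilon)^2$.

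## 1 Introduction

A carrier planning a delivery network weighs cost against delay, and both against emissions. Usually no plan is best on all counts. The plans that are not beaten outright form the *trade-off* or *Pareto curve*, and they are far too many to inspect. What the planner needs is a short list that comes close to every option. Each attempt to meet a given set of targets is an optimization problem in itself, so the list should also be produced with few attempts.

Papadimitriou and Yannakakis [PY] studied such lists in the form of *$\epsilon$-Pareto sets*, which match every solution up to a factor $1+\epsilon$ in all objectives. They showed that computing them efficiently is equivalent to solving an approximate feasibility problem called *Gap*. Vassilvitskii and Yannakakis [VY] asked for sets of nearly minimum size, and counted the calls to the Gap routine. Let $k$ be the size of the smallest $\epsilon$-Pareto set and $m$ the number of bits in the objective values. In this introduction, the number $d$ of objectives and the tolerances $\epsilon'>\epsilon$ are constants.

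For two objectives, [VY] use $O(k\log m)$ calls to find an $\epsilon$-Pareto set with $3k$ points or an $\epsilon'$-Pareto set with $k$ points. Neither factor can be improved. For three objectives, a constant factor is possible only if $\epsilon$ is relaxed. They obtain $4k$ points with $O(k\log m)$ calls when $1+\epsilon'>(1+\epsilon)^2$, and they ask whether the factor can be reduced and whether $\epsilon'>\epsilon$ suffices. For larger $d$ their algorithm makes $O(m^d)$ calls, and they point to this growth with $m$, instead of $\log m$, as a shortcoming.

Diakonikolas and Yannakakis [DY], building on [KP], obtained for every $\epsilon'>\epsilon$ sets of size $O(k)$ for $d=3$ and $O(k\log 2k)$ for fixed $d$. Their algorithms scan a whole grid with $O(m^d)$ calls and then solve an explicit covering problem. Using the later scheme of Mustafa and Ray [MR] in the second stage gives $(1+\eta)k$ points for $d=3$, still with $O(m^3)$ calls. Ehlers [Eh] enumerates a Pareto front with an output-sensitive number of calls. That number depends on the size of the entire front, which is not bounded in terms of $k$ even after rounding to a grid.

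Does a good guarantee require scanning the grid? If we insist on a number of calls logarithmic in $m$, how must it depend on $k$, and how many extra points must we accept?

Section 2 sets up the model. In Section 3 we answer both questions of [VY] on three objectives within their bound on calls. For every $\epsilon'>\epsilon$ and every fixed $\eta>0$, we find $(1+\eta)k$ points in polynomial time with $O(k\log m)$ calls (Theorem 7). The hidden constant grows exponentially as $\eta\to0$ or $\epsilon'\to\epsilon$.

In Section 4 we match the size bound $O(k\log 2k)$ for every fixed $d$, in polynomial time and with $O(k^{\lfloor d/2\rfloor+\gamma}\log m)$ calls for any fixed $\gamma>0$ (Theorem 10). We also show that $\Omega(k^{\lfloor d/2\rfloor})$ calls are necessary.

In Section 5 we charge for calls only. With $\mathrm{poly}(k)\log m$ calls we achieve ratio $\lfloor d/2\rfloor+1$ (Theorem 12). If $1+\epsilon'<(1+\epsilon)^2$, then beating $d/2-o(d)$ takes $\Omega(m)$ calls, and so does beating $5/4$ with four objectives (Theorem 11). Thus Theorem 7 does not extend beyond $d=3$. If $1+\epsilon'>(1+\epsilon)^2$, the ratio drops to $1$ (Theorem 13).

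## 2 Preliminaries

We fix $d\ge2$, and constants in $O(\cdot)$ may depend on it. All objectives are minimized; the other cases follow by taking reciprocals. We identify a solution with its vector of values in $[2^{-m},2^m]^d$, and assume that a solution exists. Vector inequalities are coordinatewise, and $p$ is *below* $q$ if $p\le q$. A scalar added to a vector is added to every coordinate. We write $[n]=\{1,\dots,n\}$.

A set $S$ of solutions is an *$\epsilon$-Pareto set* if every solution $s'$ has some $s\in S$ with $s\le(1+\epsilon)s'$. The routine $\mathrm{GAP}_\delta(b)$ returns a solution below $b$ or answers NO. It may answer NO only if no solution is below $b/(1+\delta)$. A *generic* algorithm knows $m$, learns about the instance only through GAP, and outputs solutions that GAP has returned. It is *$c$-competitive* if it always returns an $\epsilon'$-Pareto set with at most $ck$ points. All algorithms, including those in the lower bounds, are deterministic.

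Our algorithms work on a logarithmic grid. Choose a rational $\delta\in(0,1]$ with $(1+\delta)^4\le(1+\epsilon')/(1+\epsilon)$, and put
$$r=\lceil\log_{1+\delta}(1+\epsilon)\rceil+1,\qquad N=\lceil\log_{1+\delta}4^m\rceil+2=O(m/\delta).$$
For $\epsilon'\le1$ we can take $\delta=\Theta(\epsilon'-\epsilon)$, and then $r=O(\epsilon'/(\epsilon'-\epsilon))$.

In the *grid problem* we may ask membership queries to a set $U\subseteq\mathbb Z^d$, which consists of all points above some member of a nonempty subset of $[N]^d$. A point $p$ *covers* $q$ if $p\le q+r$. A *cover* is a subset of $U$ that covers all of $U$, or equivalently all minimal points of $U$.

**Lemma 1.** *The queries of any algorithm for the grid problem can be answered with at most one $\mathrm{GAP}_\delta$ call each, and at most $N^d$ calls in total, consistently with a set $U$ that has the following properties.*

1. *$U$ has a cover with at most $k$ points.*
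2. *Suppose the algorithm outputs $K\subseteq U$, and every $q\in U$ has some $p\in K$ with $p\le q+jr$. Then querying the points of $K$ yields at most $|K|$ solutions that approximate every solution within a factor $(1+\epsilon)^j(1+\delta)^{2j+2}$. In particular, a cover yields an $\epsilon'$-Pareto set.*

*Proof.* Let $\beta(u)_i=2^{-m}(1+\delta)^{u_i-1}$. Let $U^+$ be the set of $u$ such that some solution is below $\beta(u)$, and let $U^-=U^++1$. Both sets contain only positive vectors, and membership in either is unchanged when coordinates above $N$ are lowered to $N$. So we need only answer queries $u\in[N]^d$.

If $u$ is above an earlier YES point or below an earlier NO point, we repeat that answer. Otherwise we call $\mathrm{GAP}_\delta(\beta(u))$. All YES points are in $U^+$, no NO point is in $U^-$, and no YES point is below a NO point. Let $U$ consist of $U^-$ and all points above a YES point of the run. Then $U$ agrees with every answer, and $U^-\subseteq U\subseteq U^+$.

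For a solution $s$, let $u(s)$ be the least $u$ with $s\le\beta(u)$. Then $u(s)+1\in U$. For any $q\in U$, an optimal $\epsilon$-Pareto set has a member $s\le(1+\epsilon)\beta(q)\le\beta(q+r-1)$, so $u(s)+1$ covers $q$. This proves 1.

For 2, take a solution $s'$ and $p\in K$ with $p\le u(s')+1+jr$. The solution that we hold for $p$ is below $\beta(p)\le(1+\delta)^{jr+2}s'$. Finally, $(1+\delta)^r\le(1+\epsilon)(1+\delta)^2$. □

From now on $K^*$ is a cover with at most $k$ points. We may assume that its members are minimal points of $U$.

A *probe* fixes all coordinates but one and finds the least value of the remaining coordinate that gives a point of $U$, if there is one. The fixed values may be $\infty$, which acts like $N$. By binary search, a probe costs $O(\log N)$ queries.

The *corners* of a finite set $A\subseteq\mathbb Z^d$ are the maximal points of $(\mathbb Z\cup\{\infty\})^d$ that have no member of $A$ below them. Every point is above a member of $A$ or below a corner. A set of $n\ge1$ points has $O(n^{\lfloor d/2\rfloor})$ corners [KR+, KLV].

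## 3 Three Objectives

Section 3.1 shows that $O(k\log m)$ calls is the best possible bound when, say, $k\le\sqrt m$. Section 3.2 attains it with ratio $1+\eta$. We name the coordinates $x,y,z$.

### 3.1 Lower Bound

Suppose that all objective values are integer powers of a rational $\Lambda>1+\epsilon'$. Then an $\epsilon'$-Pareto set must contain every Pareto point, so the arguments of [Eh] for exact enumeration apply. We describe such instances by their exponents.

**Theorem 2.** *Fix $\epsilon'>\epsilon$. For all $n\ge k$, every generic algorithm that always returns an $\epsilon'$-Pareto set makes at least $k\log_2(n/k)$ calls on some instance with optimum $k$ and $m=O(n)$.*

*Proof.* Keep all but two objectives constant. For a $k$-subset $S$ of $[n]$, let the solutions be the points of $[n]^2$ above some $(t,n+1-t)$ with $t\in S$. The routine rounds its argument down to $[n]^2$ and returns that point if it exists and is a solution. Otherwise it answers NO. Each call reveals one bit, and the output determines $S$. Hence $\log_2\binom nk$ calls are needed. □

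### 3.2 The Algorithm

There are three phases. The first finds a rough cover. The second grows it into a pool of candidates, of size proportional to $k$, that contains a nearly optimal cover. The third selects from the pool and needs no further information about $U$.

The first phase is a variant of the sweep in [VY]. We call the points that it selects *anchors*.

> **Phase 1: Sweep.** Start with $A=\emptyset$. While $A$ is not a cover:
> 1. Find an uncovered minimal point $q$ of $U$ with the least $z$-coordinate.
> 2. Add to $A$ the point $a'=(q_x+r,\,y,\,q_z+r)\in U$ with the least $y$.
> 3. Add to $A$ the point $a''=(x,\,q_y+r,\,q_z+r)\in U$ with the least $x$.

**Lemma 3.** *Phase 1 finds a cover $A$ with at most $6(r+1)k$ points, using $O(rk)$ probes.*

*Proof.* The points $a',a''$ exist and cover $q$. Charge the iteration to a point $p\in K^*$ that covers $q$. Since $p\le q+r$, we have $a'_y\le p_y$ and $a''_x\le p_x$.

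Suppose a later point $\tilde q$ is also charged to $p$. Then $\tilde q_z\ge q_z$. Since $a'$ does not cover $\tilde q$, we get $\tilde q_x<q_x$. Since $a''$ does not cover it, we get $\tilde q_y<q_y$. The minimality of $q$ then gives $\tilde q_z>q_z$. Thus the points charged to $p$ differ in every coordinate. Each is minimal and covered by $p$, so it has a coordinate $i$ with value in $[p_i-r,p_i]$. There are therefore at most $3(r+1)$ of them.

It remains to find $q$ cheaply. No anchor fails to cover an uncovered point on account of $z$. Hence a point of $U$ is uncovered exactly when its $xy$-projection is below a corner of the planar set $\{(a_x-r,a_y-r):a\in A\}$. Each new anchor creates at most two planar corners, and for each we probe the least $z$. We take the current corner with the smallest result and probe $x$ and then $y$. This gives $q$ with $O(1)$ probes per iteration. □

Let $C$ be the set of corners of $A$, so $|C|=O(rk)$. We use two facts about them.

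- No point of $U$ is below $c-r$ for $c\in C$, since an anchor covering it would be below $c$.
- Every minimal point $q$ of $U$ satisfies $q\le c+1$ for some $c\in C$, since no anchor is below $q-1$.

We now classify the points that have to be covered. The *staircase at level $h$* is the list of minimal points of $U\cap\{z=h\}$, in order of increasing $y$ and hence decreasing $x$. Let $c\in C$, and let $h$ be an integer with $c_z-r<h\le c_z+1$. The points of this staircase with $x\le c_x-2r$ and $y\le c_y-2r$ are consecutive, and we call them a *$z$-run*. We define $x$-runs and $y$-runs by permuting the coordinates cyclically. Everything below has such cyclic versions.

A *special target* is a minimal point $q$ of $U$ such that, for some $c\in C$, we have $q\le c+1$ and $q_i>c_i-2r$ in at least two coordinates. A *target* is a special target or a point of a run. By the two facts, every minimal point of $U$ is a target. Also, every target is below $c+1$ for some $c\in C$.

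Next we classify $K^*$. For each $p\in K^*$ fix an anchor $a\le p+r$. Call $p$ *special* if $p_i\le a_i+r$ in at least two coordinates. Call it *$z$-flat* if $p_x>a_x+r$ and $p_y>a_y+r$. Since $p$ is minimal, it cannot exceed $a$ in all coordinates. So $K^*$ is partitioned into the special points $K_s$ and the flat points $K_x,K_y,K_z$.

The following lemma says that flat points act only on nearby levels, and that the three directions do not interfere.

**Lemma 4.**

1. *If $p\in U$ covers a point $q$ of a $z$-run, then $|p_z-q_z|\le r$.*
2. *If $p\in K_z$ covers a target $q$, then $|p_z-q_z|\le r$.*
3. *No $p\in K_z$ covers a point of an $x$-run or a $y$-run.*

*Proof.* In 1 and 2, the inequality $p_z\le q_z+r$ is part of covering.

1. Let $c$ be the corner of the run. Then $p_x\le c_x-r$ and $p_y\le c_y-r$. As $p$ is not below $c-r$, we get $p_z\ge c_z-r+1\ge q_z-r$.

2. Let $a$ be the anchor of $p$. Then $a_x<p_x-r\le q_x$, and likewise $a_y<q_y$. The point $q-1$ is below a corner, so $a$ is not below it. Hence $q_z\le a_z\le p_z+r$.

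3. Suppose $p$ covers a point $q$ of an $x$-run with corner $c$. From $a\le q+2r$ we get $a_y\le c_y$ and $a_z\le c_z$. Also $a_x<q_x\le c_x+1$. Thus $a\le c$, a contradiction. The case of a $y$-run is symmetric. □

The candidates are generated by two operations, which resemble the steps of the two-objective greedy algorithm [VY, KP]. Each costs at most two probes, and returns nothing if the point does not exist.

- $\mathrm{PUSH}(q,h)$ is the point $(x,\,q_y+r,\,h)\in U$ with the least $x$.
- $\mathrm{NEXT}(p,h)$ is the first point of the staircase at level $h$ with $x<p_x-r$.

Let $0<\eta\le1$. Put $\theta=\eta/7$, $H=\lceil2r/\theta\rceil$, $E=\lceil H/\theta\rceil$ and $D=2E$.

> **Phase 2: Grow.** Let $F_0$ consist of:
> - the anchors and the first point of every run;
> - for each $c\in C$, the results of all probes whose two fixed coordinates are integers in the ranges $(c_i-2r,\,c_i+1]$;
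> - for each $a\in A$, the results of all probes whose two fixed coordinates are in the ranges $[a_i-r,\,a_i+r]$.
>
> For $i=0,\dots,D$, obtain $F_{i+1}$ from $F_i$ by adding $\mathrm{PUSH}(u,h)$ and $\mathrm{NEXT}(u,h)$ for all $u\in F_i$ and $|h-u_z|\le r$, and likewise in the other two directions.

The set $F_0$ has $O(r^3k)$ points. It contains $K_s$ and all special targets, because a minimal point is the result of the probe through any two of its coordinates. Moreover $|F_{i+1}|\le(12r+7)|F_i|$.

We will use the following observation twice:

(∗) *Let $q^-,q$ be consecutive points of a $z$-run. If $p\in F_i$ with $i\le D$ covers $q^-$ but not $q$, then $q\in F_{i+1}$.*

Indeed, only the $x$-coordinate can fail, so $q_x<p_x-r\le q^-_x$. Hence $q=\mathrm{NEXT}(p,q_z)$, and $|p_z-q_z|\le r$ by Lemma 4(1).

**Lemma 5.** *A subset of $F_D$ that covers $F_{D+1}$ is a cover.*

*Proof.* It covers the special targets and the first point of every run. By (∗), the earliest uncovered point of a run would be in $F_{D+1}$, which is impossible. So it covers all targets, and hence all minimal points. □

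**Lemma 6.** *$F_D$ contains a cover with at most $(1+\theta)^2k$ points.*

*Proof.* We keep $K_s$. Let $T$ be the set of targets covered by $K_z$ but not by $K_s$. We will cover $T$ with at most $(1+\theta)^2|K_z|$ points of $F_D$. Doing the same for $K_x$ and $K_y$ proves the lemma.

We first apply the shifting technique of [HM]. Divide the levels into *bands* of $H$ consecutive values. For a band $J$, let $T_J$ be the part of $T$ with levels in $J$, and let $K_J$ be the set of points of $K_z$ that cover some member of $T_J$. By Lemma 4(2), a point of $K_z$ covers targets only within $2r+1$ consecutive levels. Averaging over the $H$ placements of the bands, we find one with
$$\sum_J|K_J|\le(1+2r/H)|K_z|\le(1+\theta)|K_z|.$$
It now suffices to cover each $T_J$ with at most $(1+\theta)|K_J|$ points of $F_D$.

Fix $J$. We choose points one at a time, in *regular* steps and *repair* steps. The steps are grouped into *epochs*, and an epoch ends with its $E$th regular step. Suppose the current epoch has had $i<E$ regular steps. Let $q$ be a member of $T_J$ with the least $y$ among those not covered by the points chosen for $J$.

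- If $q\in F_{2i+1}$, make a regular step. Pick $p^*\in K_J$ that covers $q$, and choose $\mathrm{PUSH}(q,p^*_z)$.
- Otherwise make a repair step. Choose an anchor that covers $q$.

In a regular step, $(p^*_x,q_y+r,p^*_z)$ is above $p^*$ and so belongs to $U$. Thus the chosen point exists and has $x\le p^*_x$. It is in $F_{2i+2}\subseteq F_D$ by Lemma 4(2). It covers every point with $y\ge q_y$ that $p^*$ covers, so $p^*$ is never picked again. There are therefore at most $|K_J|$ regular steps.

Consider a repair step. Since $q\notin F_0$, Lemma 4(3) shows that $q$ lies in a $z$-run, where it has a predecessor $q^-$. By the cyclic versions of Lemma 4(3), $q^-$ is covered by $K_s$ or belongs to $T_J$. In the latter case it is already covered, since $q^-_y<q_y$. So some point $p$, either in $K_s$ or already chosen, covers $q^-$ but not $q$. By (∗), $p\notin F_{2i}$. But $F_{2i}$ contains $K_s$, the anchors, and the points from regular steps of this epoch. Hence $p$ comes from a regular step of an earlier epoch. In particular, the first epoch has no repairs.

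We claim that this is the first repair at level $q_z$ in this epoch. Suppose an earlier one handled $q'$ at the same level. Then $q'$ precedes $q$ on the staircase, so $p_x\le q^-_x+r\le q'_x+r$. Clearly $p_z\le q'_z+r$. Finally $p_y\le q'_y+r$, because $p$ was pushed from a target handled before $q'$. So $p$ already covered $q'$, a contradiction.

Thus each epoch after the first has at most $H$ repairs. There are at most $|K_J|/E$ such epochs, giving at most $\theta|K_J|$ repairs in total. □

> **Phase 3: Select.** Find a subset of $F_D$ that covers $F_{D+1}$ and has size at most $1+\theta$ times the minimum.

For this we use the theorem of Mustafa and Ray [MR]: given finitely many points and halfspaces in $\mathbb R^3$, the smallest subset of the points that meets all the halfspaces can be approximated within $1+\theta$ in polynomial time, for every fixed $\theta>0$. A standard embedding (see [PT]) reduces our task to this one. Map $p\in F_D$ to $(4^{p_x},4^{p_y},4^{p_z})$, and map $q\in F_{D+1}$ to the halfspace $\sum_i w_i4^{-q_i-r}\le7/2$. At the image of $p$, the sum is at most $3$ if $p$ covers $q$, and at least $4$ otherwise.

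By Lemmas 5 and 6, the result is a cover with at most $(1+\theta)^3k\le(1+\eta)k$ points. Since $D=O(r/\eta^2)$ and $r\ge2$, the first two phases make $r^{O(r/\eta^2)}k$ probes. All coordinates in $F_{D+1}$ lie between $1$ and $N+(D+3)r$, so Phase 3 has an input of polynomial size. Lemma 1 now gives the following.

**Theorem 7.** *For three objectives, any $\epsilon'>\epsilon>0$ and any $0<\eta\le1$, a generic algorithm computes an $\epsilon'$-Pareto set with at most $(1+\eta)k$ points using*
$$r^{O(r/\eta^2)}\,k\log N$$
*$\mathrm{GAP}_\delta$ calls. For fixed $\eta$, the remaining work is polynomial in $m$, $1/\delta$ and the encoding lengths of $\epsilon,\delta$. For fixed $\epsilon,\epsilon',\eta$, the number of calls is $O(k\log m)$.*

In the range $1+\epsilon'>(1+\epsilon)^2$ treated in [VY], with $\epsilon\le1$, we can take $\delta=\epsilon/8$. Then $r\le9$, and the bound is $O(k\log(2m/\epsilon))$ with a constant that depends only on $\eta$.

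## 4 $d$ Objectives

### 4.1 Lower Bound

With four or more objectives, the number of calls can no longer be linear in $k$. As in [Eh], the reason is that every corner must be inspected.

**Theorem 8.** *Fix $\epsilon'>\epsilon$ and let $g=\lfloor d/2\rfloor$. For every $n\ge2$ there is an instance with $k=gn$ and $m=O(n)$ on which every generic algorithm that always returns an $\epsilon'$-Pareto set, of any size, makes at least $(n-1)^g$ calls.*

*Proof.* Use exponents as in Section 3.1, and group $2g$ objectives into pairs. For $j\in[g]$ and $t\in[n]$, there is a solution with exponents $(t,n+1-t)$ in pair $j$ and $0$ elsewhere. For $\tau\in[n-1]^g$, let $w(\tau)$ have exponents $(\tau_j,n-\tau_j)$ in each pair $j$, and $0$ in any unpaired objective. No solution is below $w(\tau)$. However, any vector above two distinct points $w(\tau)$ has a solution below it.

Add one point $w(\tau)$ as a new solution, and let GAP return it only when no old solution is below the query. The answer to a given call then changes for at most one $\tau$. An algorithm with fewer than $(n-1)^g$ calls on the original instance overlooks some $w(\tau)$, and so fails on the enlarged instance. □

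### 4.2 The Algorithm

Given sets $P\subseteq U$ and $Z\subseteq\mathbb Z^d\setminus U$, call a point *settled* if it is covered by $P$ or is below a member of $Z$. A point of $U$ can be settled only by being covered. We first settle most of any given distribution, and then amplify this by reweighting.

We need a simple fact. Given a measure of total mass $w$ on an integer interval, we can cut the interval into $O(1+w/\alpha)$ *cells*, each of which is a single value or has mass at most $\alpha$. Indeed, if the cells are made as long as possible from left to right, any two consecutive ones have total mass above $\alpha$. We call this an *$\alpha$-partition*. A cell with more than one value is *wide*.

**Lemma 9.** *Fix $\gamma>0$. Given an integer $\hat k\ge1$ and a distribution $\nu$ on $[N]^d$, we can compute $P$ and $Z$ with $|P|=O(\hat k)$, using $O(\hat k^{\lfloor d/2\rfloor+\gamma})$ queries. If $\hat k\ge k$, the settled points have measure at least $3/4$.*

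*Proof.* On each axis take an $\alpha$-partition for the marginal of $\nu$, with $\alpha=1/(16d\hat k)$. It has $O(\hat k)$ cells. Let $\lambda=\lceil2d/\gamma\rceil$, and number the cells with $\lambda$ digits in a base $B=O(\hat k^{1/\lambda})$.

As in the range structures of [BM], a *canonical interval* is the union of the cells whose numbers begin with a given string followed by a digit from a given range. Every initial or final segment of the cells is a union of at most $\lambda$ canonical intervals. Each cell lies in at most $\lambda B^2$ of them. A *canonical box* is a product of canonical intervals.

Let $n=O(\hat k^{\lfloor d/2\rfloor})$ be $\hat k$ plus an upper bound on the number of corners of at most $\hat k$ points. A canonical box is *heavy* if its measure is at least $1/(16\lambda^dn)$. Each point lies in at most $(\lambda B^2)^d$ canonical boxes, so the number of heavy boxes is at most
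$$16\lambda^dn(\lambda B^2)^d=O(\hat k^{\lfloor d/2\rfloor+\gamma}).$$
For each heavy box, with least point $l$ and greatest point $u$, query $l+r$ and $u$. Let $Y$ be the set of YES points and $Z$ the set of NO points. Build $P$ by choosing up to $3\lambda^d\hat k$ points of $Y$ greedily, each time settling as much new measure as possible.

Now suppose $\hat k\ge k$. Call a product of cells a *block*. A block is *bad* if, for some $p\in K^*$ and some $i$, its $i$th side is a wide cell containing $p_i-r$. The bad blocks have total measure at most $d\hat k\alpha=1/16$. Any other block is either wholly covered by one $p\in K^*$, or contains no point covered by $K^*$. In the second case it lies below a corner $c$ of $K^*-r$. Note that no point below such a corner is in $U$.

The blocks wholly covered by a given $p$ form a product of final segments. The blocks below a given $c$ form a product of initial segments. Write each of these at most $n$ products as a union of at most $\lambda^d$ canonical boxes. The boxes that are not heavy have total measure at most $1/16$.

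A heavy box below $c$ has $u\in Z$, so it is settled. A heavy box covered by $p$ has $l+r\ge p$, so $l+r$ is in $Y$, and this point covers the box. Therefore $Z$ and at most $\lambda^d\hat k$ points of $Y$ settle measure at least $7/8$.

Each greedy choice removes at least a $1/(\lambda^d\hat k)$ fraction of the remaining shortfall from $7/8$. The final shortfall is at most $e^{-3}<1/8$. □

The amplification follows the reweighting and net method of [Cl, BG]. We use the following case of the $\epsilon$-net theorem [HW], which has a deterministic polynomial-time construction for fixed $d$ [CM]. For $t\ge1$, any finite multiset in $\mathbb R^d$ has a subset of size $O(t\log2t)$ that meets every orthant $\{p:p\le w\}$ containing at least a $1/t$ fraction of the multiset.

**Theorem 10.** *For fixed $d\ge2$ and $\gamma>0$, and any $\epsilon'>\epsilon>0$, a generic algorithm computes an $\epsilon'$-Pareto set with $O(k\log2k)$ points using $O(k^{\lfloor d/2\rfloor+\gamma}\log N)$ $\mathrm{GAP}_\delta$ calls. The constants depend only on $d$ and $\gamma$. The remaining work is polynomial in $m$, $1/\delta$ and the encoding lengths of $\epsilon,\delta$.*

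*Proof.* Try $\hat k=1,2,4,\dots$. For each guess, give all points of $[N]^d$ weight $1$ and run $R=\lceil6d\log_2N\rceil$ rounds. In a round, apply Lemma 9 to the normalized weights and double the weight of every point that this round leaves unsettled. If a round settles less than $3/4$ of the weight, move to the next guess. Some guess $\hat k<2k$ completes all its rounds.

For that guess, the total weight grows by a factor of at most $5/4$ per round. A point left unsettled in $j$ rounds therefore satisfies $2^j\le N^d(5/4)^R$, which gives $j<R/2$. Hence every minimal point $q$ of $U$ is covered in at least $R/2$ rounds.

The sets $P$ of these rounds form a multiset of $O(\hat kR)$ points of $U$. For each minimal $q$, an $\Omega(1/\hat k)$ fraction of them is below $q+r$. A net of this multiset is thus a cover of size $O(\hat k\log2\hat k)$. The query bounds of the successive guesses form a geometric series, and Lemma 1 completes the proof. □

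## 5 The Best Ratio with Few Calls

We now allow unrestricted computation between calls. An algorithm that scans the grid is then $1$-competitive, by Lemma 1. We ask what is lost when only $\mathrm{poly}(k)\log m$ calls are allowed.

### 5.1 Lower Bound

Let $L(g)$ be the length of the shortest word over $[g]$ that contains every permutation of $[g]$ as a subsequence. Kleitman and Kwiatkowski [KK] proved that $L(g)\ge g^2-O(g^{7/4+\xi})$ for every fixed $\xi>0$. For $d\ge4$ and $g=\lfloor(d-1)/2\rfloor$, put
$$\rho_d=\max\Big\{\frac54,\ \frac{L(g)+1}{g+1}\Big\}\ \ge\ \frac d2-o(d).$$

**Theorem 11.** *Fix $d\ge4$ and $\epsilon'>\epsilon$ with $1+\epsilon'<(1+\epsilon)^2$. A generic algorithm that is $c$-competitive for some $c<\rho_d$ makes $\Omega(m)$ calls on instances with $k\le d$.*

*Proof.* We hide a small $\epsilon$-Pareto set in one of $n$ positions, so that each call tests only a constant number of them. Both terms of $\rho_d$ use the same scheme.

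Let $\Lambda=(1+\epsilon)^2$. The first $d-1$ objectives are powers of $\Lambda$, given by their exponents, and unspecified exponents are $0$. Write $p\preceq q$ if no exponent of $p$ exceeds that of $q$. There are three kinds of solutions:

- a *root*, with all exponents $0$ and last objective $(1+\epsilon)^2$;
- *tiles*, with last objective $1+\epsilon$;
- *clients*, with last objective $1$.

Tiles and clients have nonnegative exponents, not all zero. Tiles come in $g$ types. For each type $j$ and each $t\in[n]$, the *tight* tile $a^*_j(t)$ has exponents $(\sigma+t,\,n+1-t)$ in two objectives determined by $j$, where $\sigma\ge0$ is a common offset. The *loose* tile $a_j(t)$ is obtained by adding $1$ to both. We will choose the clients so that:

(i) for every $t$ and every client $w$, some $a_j^*(t)\preceq w$;

(ii) every client $w$ has a loose tile $a\preceq w$;

(iii) any set of loose tiles that contains such a tile for every client has at least $L$ members.

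Instance $I_0$ consists of the root, the clients and the loose tiles. Instance $I_t$ also contains $a_1^*(t),\dots,a_g^*(t)$. By (i), these $g$ tiles and the root form an $\epsilon$-Pareto set of $I_t$.

An $\epsilon'$-Pareto set of $I_t$ without tight tiles has at least $L+1$ members. It must contain the root, which nothing else approximates. The root approximates no client, because $1+\epsilon'<(1+\epsilon)^2$. So every client $w$ has a member $p\preceq w$ other than the root. Replace each member that is a client by a loose tile from (ii), and apply (iii).

Let GAP answer exactly, using a fixed rule on $I_0$ and returning a tight tile only when no solution of $I_0$ is below the query. A vector above both $a_j^*(t)$ and $a_j^*(t')$, where $t'\ge t+2$, is also above $a_j(t+1)$. Hence a call distinguishes $I_t$ from $I_0$ for at most $2g$ values of $t$.

Suppose the algorithm makes at most $Q<n/(2g)$ calls on every $I_t$ with $t\in[n]$. For some $t$, its first $Q$ calls on $I_0$ receive the same answers on $I_t$. On that instance it never sees a tight tile, so its ratio is at least $(L+1)/(g+1)$. All exponents will be $O(n)$, so we can take $m=\Theta(n)$. It remains to give the two constructions.

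*First construction: $g=\lfloor(d-1)/2\rfloor$ and $L=L(g)$.* Let $n\ge g$ and $\sigma=0$, and give each type its own pair of objectives. There is a client $w$ for every permutation $\pi$ of $[g]$ and all integers $0=t_0\le t_1\le\dots\le t_g=n+1$. Its exponents in pair $\pi(i)$ are $(t_i,\,n+1-t_{i-1})$. Then
$$a^*_{\pi(i)}(t)\preceq w\iff t_{i-1}\le t\le t_i,\qquad a_{\pi(i)}(t)\preceq w\iff t_{i-1}<t<t_i.$$
This gives (i). It also gives (ii), since some $t\in[n]$ differs from $t_1,\dots,t_{g-1}$.

For (iii), let $T_j$ be the set of parameters of the chosen tiles of type $j$, and fix $\pi$. For $i=1,\dots,g-1$, let $t_i$ be the least member of $T_{\pi(i)}$ greater than $t_{i-1}$, or $n+1$ if there is none. The resulting client can be served only by a tile of type $\pi(g)$ with parameter $t>t_{g-1}$. Thus $t_1<\dots<t_{g-1}<t\le n$ are parameters of chosen tiles of types $\pi(1),\dots,\pi(g)$. If we sort the chosen tiles by parameter, their types spell a word that contains every permutation.

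*Second construction: $g=3$ and $L=4$.* Let $n\ge2$. In the first three objectives, put
$$a_1^*(t)=(n+2+t,\ n+1-t,\ 0),\qquad w_1(u)=(n+2+u,\ 2n+3,\ n+1-u)$$
for $t,u\in[n]$. The tiles and clients with indices $2$ and $3$ are obtained by applying $(x,y,z)\mapsto(z,x,y)$ once and twice. Indices are taken modulo $3$.

The tight tiles $\preceq w_j(u)$ are those of type $j$ with $t\le u$ and those of type $j+1$ with $t\ge u$. For loose tiles both inequalities become strict. This gives (i) and (ii).

For (iii), the client $w_j(n)$ forces $T_j\ne\emptyset$. The client $w_j(\min T_j)$ then forces $\max T_{j+1}>\min T_j$. Three singletons cannot satisfy these cyclic inequalities, so at least four tiles are needed. □

### 5.2 An Asymptotically Matching Algorithm

We use the halving method from learning theory [Li]. We maintain all hypotheses for $K^*$ and try to eliminate half of them with one batch of queries. If the batch fails to do so, a few of the survivors can be rounded to give a cover.

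**Theorem 12.** *For fixed $d\ge2$ and any $\epsilon'>\epsilon>0$, a generic algorithm with unrestricted running time computes an $\epsilon'$-Pareto set with at most $(\lfloor d/2\rfloor+1)k$ points, using $O(k^{O(d^2)}\log N)$ $\mathrm{GAP}_\delta$ calls.*

*Proof.* Let $g=\lfloor d/2\rfloor$ and $W=\{w\in[N+r]^d:w-r\in U\}$. A subset of $U$ is a cover if it has a member below every $w\in W$.

Try $\hat k=1,2,3,\dots$. A $\hat k$-tuple of points of $[N]^d$ is *consistent* if it covers every YES point and has no member below a NO point. We move to the next guess when no consistent tuple is left. This never happens for $\hat k=k$, because $K^*$, padded by repetition, is always consistent.

*A round.* Let $V$ be the current set of consistent tuples. On axis $i$, measure a subset of $[N+r]$ by the expected number of members of a uniformly random tuple of $V$ whose $i$th coordinate lies in it. The total mass is $\hat k$. A tuple *uses* a cell of this axis if some member has its $i$th coordinate there. A cell of mass at most $\alpha$ is used by at most $\alpha|V|$ tuples.

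On every axis take a *coarse* $\alpha_1$-partition with $\alpha_1=1/(4gd\hat k)$. It has at most $M=O(\hat k^2)$ cells. Refine it to a *fine* $\alpha_2$-partition with $\alpha_2=1/(4dM^{d-1})$. A *fine point* is a point whose coordinates are all upper ends of fine cells. Query $u$ and $u-r$ for every fine point $u$. This takes $O(\hat k^{d(2d-1)})$ queries.

If at most half of $V$ remains consistent, begin a new round. This happens $O(\hat k\log N)$ times per guess. Otherwise we finish as follows.

*The output.* A *coarse line* is an axis-parallel line whose fixed coordinates are upper ends of coarse cells. Suppose a coarse line $\ell$ in direction $i$ meets $W$. Let $\phi(\ell)$ be the least $i$th coordinate in $\ell\cap W$, and call the fine cell containing it *critical*. The answers identify all critical cells, and there are at most $dM^{d-1}$ of them.

Discard the tuples that use a wide critical cell. There are at most $|V|/4$ of these, so more than $|V|/4$ consistent tuples remain. From them choose $g+1$ tuples, no two of which use the same wide coarse cell. This can be done one at a time, since the earlier choices exclude at most $gd\hat k\alpha_1|V|=|V|/4$ tuples.

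Round all their members up to fine points, and output the result. These points were queried, and by consistency they are in $U$. There are at most $(g+1)k$ of them.

*The output is a cover.* Let $w\in W$. Say that a chosen tuple *conflicts* with $w$ on axis $j$ if the coarse cell of $w_j$ is wide and the tuple uses it. Each axis has at most one conflicting tuple. Since $2(g+1)>d$, some tuple $K$ conflicts on at most one axis. Call that axis $i$, choosing it arbitrarily if there is none.

Round the other coordinates of $w$ up to the upper ends of their coarse cells. This defines a coarse line $\ell$ in direction $i$ with $\phi(\ell)\le w_i$. Let $u$ be the point of $\ell$ at the upper end of its critical cell. Then $u-r$ is a YES point, so $K$ has a member $p\le u$.

For $j\ne i$, either $p_j$ lies in an earlier coarse cell than $w_j$, or their common cell is the single value $w_j$. In both cases the rounded value of $p_j$ is at most $w_j$. Similarly, either $p_i$ lies in an earlier fine cell than $\phi(\ell)$, or the critical cell is the single value $\phi(\ell)$. So the rounded value of $p_i$ is at most $\phi(\ell)\le w_i$. The rounded point is therefore below $w$. □

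### 5.3 Larger Relaxations

The bound $(1+\epsilon)^2$ in Theorem 11 cannot be raised.

**Theorem 13.** *Fix $d\ge2$. Suppose $1+\epsilon'>(1+\epsilon)^2$, and choose $\delta$ so that $(1+\epsilon)^2(1+\delta)^6\le1+\epsilon'$. A generic algorithm with unrestricted running time computes an $\epsilon'$-Pareto set with at most $k$ points, using $O(k^{O(d)}\log N)$ $\mathrm{GAP}_\delta$ calls.*

*Proof.* Compute a cover $A$ with $O(k\log2k)$ points as in Theorem 10, with $\gamma=1$. Query all points $u$ such that $u_i\in\{a_i+r:a\in A\}$ for every $i$.

Suppose $p\in K^*$ covers a nonempty subset $S$ of $A$. The queried point with $u_i=\min_{a\in S}a_i+r$ is above $p$, so it is in $U$, and it covers $S$. Hence at most $k$ YES points suffice to cover $A$. Find a smallest such set $K$ by exhaustive search. Every $q\in U$ has some $p\in K$ with $p\le q+2r$, and Lemma 1 applies with $j=2$. □

## 6 Conclusions

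Once $\epsilon$ is relaxed, a number of Gap calls logarithmic in $m$ and polynomial in $k$ suffices for any fixed number of objectives. For three objectives, the number of calls is linear in $k$ and the ratio is arbitrarily close to $1$. From four objectives on, linearity is lost, and so is a ratio close to $1$ when $1+\epsilon'<(1+\epsilon)^2$.

Several questions remain. Can the dependence on $r$ in Theorem 7 be made polynomial? Can $\gamma$ be removed from Theorem 10? Theorems 11 and 12 match only asymptotically in $d$. What is the exact ratio for four objectives, where they leave the range from $5/4$ to $3$?

## References

[BG] H. Brönnimann, M. T. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.* 14, 1995.

[BM] J. L. Bentley, H. A. Maurer. Efficient worst-case data structures for range searching. *Acta Informatica* 13, 1980.

[Cl] K. L. Clarkson. Algorithms for polytope covering and approximation. *Proc. WADS*, 1993.

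[CM] B. Chazelle, J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *J. Algorithms* 21, 1996.

[DY] I. Diakonikolas, M. Yannakakis. Small approximate Pareto sets for biobjective shortest paths and other problems. *SIAM J. Comput.* 39, 2009.

[Eh] R. Ehlers. Computing the complete Pareto front. arXiv:1512.05207, 2015.

[HM] D. S. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *JACM* 32, 1985.

[HW] D. Haussler, E. Welzl. $\epsilon$-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.

[KK] D. J. Kleitman, D. J. Kwiatkowski. A lower bound on the length of a sequence containing all permutations as subsequences. *J. Combin. Theory Ser. A* 21, 1976.

[KLV] K. Klamroth, R. Lacour, D. Vanderpooten. On the representation of the search region in multi-objective optimization. *European J. Oper. Res.* 245, 2015.

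[KP] V. Koltun, C. H. Papadimitriou. Approximately dominating representatives. *Proc. ICDT*, 2005.

[KR+] H. Kaplan, N. Rubin, M. Sharir, E. Verbin. Efficient colored orthogonal range counting. *SIAM J. Comput.* 38, 2008.

[Li] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 1988.

[MR] N. H. Mustafa, S. Ray. Improved results on geometric hitting set problems. *Discrete Comput. Geom.* 44, 2010.

[PT] J. Pach, G. Tardos. Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.* 26, 2013.

[PY] C. H. Papadimitriou, M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *Proc. FOCS*, 2000.

[VY] S. Vassilvitskii, M. Yannakakis. Efficiently computing succinct trade-off curves. *Theoret. Comput. Sci.* 348, 2005.
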